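# Sharing Bounded Nonconvex Costs under Private Information: Stability and Truthfulness in Expectation at a Polylogarithmic Subsidy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies production games with side payments in which cost functions are private information. There are $n$ risk-neutral players and $m$ goods. Each player can vary his output within a unit ball, at a lower semicontinuous, possibly non-convex cost between 0 and 1. We construct a randomized mechanism, using no prior, under which honest reporting is a dominant strategy in expectation, goods balance exactly, and no coalition can improve on its cost shares. The outside subsidy is at most $(Cm\log n)^{26}$, with $C$ an absolute constant. By contrast, Groves schemes, and schemes in which everyone trades freely at a linear price computed from the others' reports, need a subsidy of order at least $\sqrt n/\log n$ to be stable, even with one good and convex costs.

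**JEL classification:** C71, D47, D82

**Key words:** production games, core allocations, private information, dominant strategies, lack of convexity, duality gap.

## 1. Introduction

This article asks how much it costs to hold a production coalition together when each member alone knows his technology. The question joins two subjects: the construction of core solutions by Lagrangian duality, and the design of rules that nobody can profitably deceive.

The setting is as follows. Each member $i$ of a society $I=\{1,\dots,n\}$ has a production commitment in $\mathbb R^m$. If he produces that commitment plus a *net output* $x_i$, he incurs cost $c_i(x_i)$. A coalition $S\subseteq I$ can redistribute its members' tasks and attain

$$c_S:=\min\Big\{\sum_{i\in S}c_i(x_i)\ \Big|\ \sum_{i\in S}x_i=0\Big\}.\tag{1}$$

Cost shares $u=(u_i)$ are *stable* if $\sum_{i\in S}u_i\le c_S$ for every $S\subseteq I$. They are *Pareto efficient up to deficit* $d$ if $\sum_{i\in I}u_i\ge c_I-d$. For $d=0$ these conditions define the core.

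Building on Owen [16] and on Aubin and Ekeland [2], Evstigneev and Flåm [4] showed that an optimal dual price $\lambda$ yields stable shares $u_i=-c_i^*(\lambda)$, with a deficit equal to the duality gap. For convex domains, and under a constraint qualification, that gap is at most $m+1$ times the largest individual lack of convexity. A subsidy that does not grow with $n$ then sustains cooperation.

Their Note 1 assumes that nobody misrepresents his costs. The assumption matters, because one report can move $\lambda$ by a fixed amount however large the society is. Pivotal payments restore honesty, but their deficit can be of order $n$.¹ So we ask: *Does a small subsidy still suffice when costs must be elicited? If so, what should replace the Lagrange multiplier?* Our answer has three parts.

1) Suppose that net outputs range over the unit ball, that costs are lower semicontinuous with values in $[0,1]$, and that players are risk neutral. Then a subsidy polynomial in $m$ and $\log n$ suffices (Theorem 1). Honesty minimizes each player's expected share whatever the others report. Stability and material balance hold exactly, at every profile and with probability one. No convexity, smoothness, substitutability or probabilistic model of the population is assumed. Non-convex domains are covered too, provided an outside market is available (Proposition 1).

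2) Two familiar ways of securing honesty cannot achieve this. One is to align each player's interest with a common objective, following Groves [6]. The other is to quote him a linear price computed from the others' reports, as in Kovalenkov [10]. In the forms specified in Theorem 2, they need deficits of order at least $\sqrt n/\log n$ and $\sqrt n$, respectively.

Other mechanisms offer different guarantees. McAfee's double auction [11], for one good and single-unit traders, loses only one trade. It may, however, retain a surplus of order $n$, which violates stability. Segal-Halevi, Hassidim and Aumann [18, 19] treat several units and several goods by random halving, under diminishing returns or gross substitutability. Their loss bounds are of the order of the square root of market size, up to logarithms. Unlike ours, these auctions need no subsidy and are truthful for every outcome of any randomization. Milgrom and Watt [12] allow non-convexities and obtain asymptotic incentive compatibility, in the tradition of [17]. Gollapudi, Kollias and Shameli [5] obtain core outcomes ex ante, relative to a known prior. We know of no earlier prior-free, dominant-strategy mechanism for multi-dimensional costs, convex or not, that secures stability at every profile with a subsidy of smaller order than $\sqrt n$.

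3) In place of the multiplier we use a price *function*. A player who chooses mean net output $y$ is paid, per unit, the price that would prevail if he were replaced by a rigid supply $y$. Players who are insensitive to price then all face nearly the same price. We blur prices by Gaussian noise, shaped so that the players' sensitivities add up to at most $m+1$. This bound plays the role that the Shapley–Folkman Lemma plays in [4]. Facing such tariffs, players withhold output, so the price function must anticipate their response to it. We construct it, to sufficient accuracy, by an iteration with about $\log_2 n$ steps.

Letting a trader face his own price impact is familiar from supply function equilibria [9]. Andreyanov and Sadzik [1] use quantity-dependent prices to obtain ex post incentive compatibility, with an inefficiency tied to one trader's price impact. The new point here is a guarantee of stability that is uniform over all profiles, including those at which price impact is large or changes abruptly.

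## 2. Cost-sharing with Private Information

Let $m\ge1$ and $n\ge2$, and let $X$ be the closed Euclidean unit ball of $\mathbb R^m$. We write $px$ for the inner product. A *cost function* is any lower semicontinuous (lsc) map $c:X\to[0,1]$.² Its conjugate

$$c^*(p):=\max_{x\in X}\{px-c(x)\}$$

is the profit of a price-taker. It is convex and 1-Lipschitz, and $|p|-1\le c^*(p)\le|p|$. Summing the inequalities $c_i(x_i)\ge\lambda x_i-c_i^*(\lambda)$ gives weak duality:

$$-\sum_{i\in S}c_i^*(\lambda)\le c_S\qquad\text{for all }S\subseteq I,\ \lambda\in\mathbb R^m.\tag{2}$$

A *mechanism* assigns to each profile of reported cost functions a lottery over net outputs $x_i\in X$ and integrable money transfers $t_i$. Player $i$, with true cost function $c_i$, bears the share $u_i:=c_i(x_i)-t_i$. The mechanism is *truthful* if reporting $c_i$ minimizes $Eu_i$, for every $i$, every $c_i$ and all reports of the others.³

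**THEOREM 1 (Truthful and stable cost-sharing).** *There is an absolute constant $C$ with the following property. For all $m\ge1$ and $n\ge2$, put $d:=(Cm\log n)^{26}$. There is a truthful mechanism such that, for every honestly reported profile of lsc functions $c_i:X\to[0,1]$, some price $\lambda\in\mathbb R^m$ satisfies, with probability one,*

$$\sum_{i\in I}x_i=0,\qquad\sum_{i\in I}t_i\le d,\qquad u_i\le-c_i^*(\lambda)\ \text{ for all }i\in I.\tag{3}$$

*Consequently the shares are stable and Pareto efficient up to deficit $d$, and*

$$\sum_{i\in I}c_i(x_i)\le c_I+d,\qquad\sum_{i\in I}|u_i+c_i^*(\lambda)|\le d.$$

The consequences follow at once from (2) and (3), because

$$c_I-d\le\sum_{i\in I}c_i(x_i)-d\le\sum_{i\in I}u_i\le-\sum_{i\in I}c_i^*(\lambda)\le c_I.$$

We prove (3) in Sections 4 and 5.⁴ The last inequality of the theorem says that the Lagrangian form of the shares survives private information, up to a *total* discrepancy of $d$.

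If no subsidy is available, one can deduct $d/n$ from every transfer. The mechanism stays truthful and never runs a deficit, and no coalition can save more than $d/n$ per member by leaving. This is the relaxation of stability used by Shapley and Shubik [20].

Fixed costs are already covered by Theorem 1. Indivisibilities and capacity limits can be accommodated as follows.

**PROPOSITION 1 (Non-convex domains with an outside market).** *Let each $c_i:X_i\to[0,1]$ be lsc on a nonempty closed set $X_i\subseteq X$, with both $c_i$ and $X_i$ private. Suppose anyone can settle an imbalance $x\in\mathbb R^m$ on an outside market at cost $|x|$, so that coalition $S$ can attain*

$$\hat c_S:=\min\Big\{\sum_{i\in S}c_i(x_i)+\Big|\sum_{i\in S}x_i\Big|\ :\ x_i\in X_i\Big\}.$$

*Then some truthful mechanism yields, with probability one, shares that are stable for $\hat c$, a subsidy of at most $4d$, and a total cost of at most $\hat c_I+4d$.*

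*Proof.* Player $i$ can deliver $x\in2X$ at cost

$$\tilde c_i(x):=\min_{x'\in X_i}\{c_i(x')+|x-x'|\}.$$

This function is continuous with values in $[0,4]$. Apply Theorem 1 to the functions $x\mapsto\tilde c_i(2x)/4$ and undo the scaling. It remains to check that $\tilde c_S\le\hat c_S$. If $(x_i)$ attains $\hat c_S$, then the deliveries $x_i-|S|^{-1}\sum_{j\in S}x_j$ lie in $2X$, sum to zero, and cost at most $\hat c_S$. □

## 3. Groves Schemes and Linear Prices

In this section $m=1$, and only the three convex cost functions

$$c^e(x):=|x-e|/2,\qquad e\in\{-1,0,1\},$$

occur. A profile is a vector $\theta\in\{-1,0,1\}^I$, and $c_S=|\sum_{i\in S}\theta_i|/2$. Let $u_i(\theta)$ denote expected shares.

**THEOREM 2 (Square-root deficits for two classical devices).** *Suppose $u(\theta)$ is stable and Pareto efficient up to deficit $d$ at every $\theta$. There is an absolute constant $\kappa>0$ such that the following hold for all large $n$.*

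*(a) If $u_i(\theta)=W(\theta)-h_i(\theta_{-i})$ for some functions $W$ and $h_i$, then $d\ge\kappa\sqrt n/\log n$.*

*(b) If $u_i(\theta)=h_i(\theta_{-i})-E(c^{\theta_i})^*(p_i)$, where each $p_i$ is an integrable random price whose law depends only on $\theta_{-i}$, then $d\ge\kappa\sqrt n$.*

Form (a) covers Groves payments combined with minimization of expected total cost, plus any fixed penalty, over any fixed set of lotteries. Form (b) covers unrationed trade at prices computed from the others' reports. In both cases the organizer may absorb an imbalance at cost $1/2$ per unit and count that cost in $d$.

*Proof.* Average over all relabellings of the players. This preserves the hypotheses. A share then depends only on the player's type and on the numbers $k,l$ of players of types $+1,-1$. Write $u_+(k,l)$, $u_-(k,l)$ and $u_0(k,l)$.

Whenever the relevant types are present, stability gives $u_0\le0$, $u_\pm\le1/2$ and $u_++u_-\le0$. Together with the deficit bound, it also gives

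$$(n-k-l)u_0\ge-d,\qquad ku_++lu_-\ge|k-l|/2-d.\tag{4}$$

Since $ku_++lu_-=l(u_++u_-)+(k-l)u_+$, we obtain

$$-u_-\ge u_+\ge\frac12-\frac d{k-l}\quad(k>l\ge1),\qquad u_++u_-\ge-\frac dl\quad(k\ge l\ge1).\tag{5}$$

Symmetric inequalities hold when $l\ge k$. Put $\nu:=\lfloor n/4\rfloor$.

(a) We have $W(k,l)-W(k-1,l)=u_+(k,l)-u_0(k-1,l)$, and likewise in the second variable. For $k+l\le2\nu$, the term $-u_0$ lies in $[0,2d/n]$. Move from $(0,0)$ to $(\nu,0)$ and then to $(\nu,\nu)$. By (5),

$$W(\nu,\nu)-W(0,0)\le\frac\nu2+\sum_{l=1}^{\nu-1}\Big(-\frac12+\frac d{\nu-l}\Big)+\frac12+d\le1+d(2+\log\nu).$$

Next, as in the theory of the potential [7], switch the same $2\nu$ players away from type 0 in random order. Let $Z_t$ be the value of $k-l$ after $t$ steps. Given the set of the first $t$ players, the latest one is uniformly distributed in it. So (4) yields

$$W(\nu,\nu)-W(0,0)\ge\sum_{t=1}^{2\nu}\frac{E|Z_t|/2-d}t.$$

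For $t\le\nu$ we have $EZ_t^2=t(2\nu-t)/(2\nu-1)\ge t/2$. Also $EZ_t^4\le3t^2$, since a convex function of a sample sum has no larger mean without replacement than with it [8, Theorem 4]. Hölder's inequality gives $E|Z_t|\ge\sqrt t/5$. The last sum is therefore at least $\sqrt\nu/10-d(1+\log2\nu)$, and (a) follows.

(b) Direct calculation gives $(c^1)^*+(c^{-1})^*=2(c^0)^*$. Hence

$$u_+(k+1,l)+u_-(k,l+1)=2u_0(k,l)\le0.$$

Put $g(j):=u_+(\nu+j,\nu-j)$. This inequality and (5) show that $g(j+1)-g(j)\le2d/\nu$ for $|j|\le\nu/2$.

We may assume $d\ge1$, so that $j_0:=\lceil2d\rceil\le3d$. If $j_0>\nu/2$, then $d>\nu/6$. Otherwise (5) gives $g(j_0)\ge1/4$ and $g(-j_0)\le-1/4$, whence $1/2\le12d^2/\nu$. □

## 4. Tariffs

A *tariff* is a pair $(V,R)$, where $V$ is a positive definite $m\times m$ matrix and $R:X\to\mathbb R$. Let $\zeta$ be a centered Gaussian vector with covariance $V$. A player facing the tariff selects a *plan*, meaning a Borel map $x:\mathbb R^m\to X$. He delivers $x(\zeta)$ and earns the *fee*

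$$R\big(Ex(\zeta)\big)+E[\zeta x(\zeta)].$$

His *profit* is the fee minus $Ec(x(\zeta))$. A *best plan* maximizes profit.

**LEMMA 1 (Best plans).** *Let $R$ be continuously differentiable near $X$, and put $F(p):=Ec^*(p+\zeta)$. For each $p$, the plan $x_p(\zeta):=\nabla c^*(p+\zeta)$ has mean $y=\nabla F(p)$ and profit $F(p)+R(y)-py$. Best plans exist. The mean $y$ of any best plan satisfies*

$$y=\nabla F(\nabla R(y)),\tag{6}$$

*and $x_p$ with $p=\nabla R(y)$ is then a best plan with that mean.*

*Proof.* The function $c^*$ is differentiable almost everywhere, and its gradient is the maximizer in its definition. This gives the first assertion.

Any plan with mean $y$ satisfies $E[\zeta x-c(x)]\le F(p)-py$ for all $p$. Its profit is therefore at most $R(y)-F^*(y)$. The conjugate $F^*$ is proper, lsc and convex, with domain in $X$, so $R-F^*$ attains its maximum. At a maximizer $y$, convexity of $F^*$ gives $p:=\nabla R(y)\in\partial F^*(y)$. Since $F$ is smooth, $y=\nabla F(p)$ and $F(p)-py=-F^*(y)$. Thus $x_p$ attains the upper bound, and the mean of every best plan maximizes $R-F^*$. □

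We now define the tariffs. For a large absolute constant $C_0$, put

$$L:=\lceil C_0m\log n\rceil,\qquad K:=L^{23},\qquad\beta:=1/K,\qquad r:=\lceil\log_2n\rceil.$$

We may suppose that $L\ge2m+2$ and $L\ge r+1$. Assume for now that $n>L^{24}$. Fix a set $J$ of $L^{24}$ *reserve players*, and put $N:=I\setminus J$. The reports of the reserve players will be ignored. Like the balancing agent of [3], they absorb the final imbalance.

A *market* $(S,s)$ consists of players $S\subseteq N$ and a rigid supply $s\in\mathbb R^m$. Its regularized dual function is

$$G_{S,s}(p):=\beta\Big(\sum_{j\in S}c_j^*(p)+sp\Big)+\frac{|p|^2}2.$$

With $z$ a standard Gaussian vector in $\mathbb R^m$, consider the program

$$\text{minimize }\ EG_{S,s}(p+Az)-\log\det A\tag{7}$$

over $p\in\mathbb R^m$ and symmetric positive definite $A$. This is the variational Gaussian approximation used in statistics [15]. The objective is strongly convex and tends to infinity as $A$ becomes singular, so there is a unique solution. Put $\pi_0(S,s):=p$ and $V(S,s):=A^2$.

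Suppose $\pi_k$ has been defined on all markets. In market $(S,s)$, offer player $j\in S$ the tariff

$$V=V(S\setminus j,s),\qquad R(y)=y\,\pi_k(S\setminus j,s+y).\tag{8}$$

Let $y_j^k(S,s)$ be the common mean of his best plans. If there is no best plan, or the mean is not unique, let it be zero. Correct the price by

$$\pi_{k+1}(S,s):=\pi_k(S,s)-V(S,s)\Big[\beta\Big(\sum_{j\in S}y_j^k(S,s)+s\Big)+\pi_k(S,s)\Big].\tag{9}$$

By induction, $\pi_k(S,\cdot)$ depends only on the reports of the members of $S$. Hence *tariff (8) does not depend on the report of $j$.*

**PROPOSITION 2 (Tariffs that nearly clear at a common price).** *Let $C_0$ be large enough and $n>L^{24}$. Offer each $i\in N$ the tariff (8) with $(S,s)=(N,0)$ and $k=r$, and put $\lambda:=\pi_r(N,0)$. For every profile, each $i\in N$ has a best plan, with mean $y_i$, fee $\tau_i$ and profit $U_i$, such that*

*(a) $|\lambda|\le2m$ and $|\sum_{i\in N}y_i|\le(2m+1)K$;*

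*(b) $U_i\ge c_i^*(\lambda)-K/n$ for all $i\in N$;*

*(c) $\sum_{i\in N}\tau_i\le C_1KL^3$, with $C_1$ absolute.*

The proof occupies Section 5. To pass from means to realized quantities, we correlate the players' lotteries by the usual Shapley–Folkman argument; compare [14, 21].

**LEMMA 2 (Correlated rounding).** *Given random vectors $Y_i\in X\times[0,1]$, $i\in N$, there is a joint law with the same marginals under which $|\sum_i(Y_i-EY_i)|\le3m+4$ almost surely.*

*Proof.* Partition $X\times[0,1]$ into finitely many Borel cells of diameter at most $1/n$. For each cell $Q$ with $\alpha_{iQ}:=P(Y_i\in Q)>0$, let $\bar Y_{iQ}$ be the conditional mean of $Y_i$ on $Q$. The array $\alpha$ belongs to the polytope

$$\Big\{\alpha'\ge0\ \Big|\ \sum_Q\alpha'_{iQ}=1\text{ for all }i,\quad\sum_{i,Q}\alpha'_{iQ}\bar Y_{iQ}=\sum_iEY_i\Big\}.$$

A vertex has at most $|N|+m+1$ positive entries. So at a vertex at most $m+1$ players use more than one cell.

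Draw a random vertex with mean $\alpha$. Draw each player's cell according to that vertex, and then draw $Y_i$ from its conditional law on that cell. The marginals are preserved. Each player who uses several cells contributes a deviation of at most $\operatorname{diam}(X\times[0,1])<3$. Deviations within cells total at most 1. □

*Proof of Theorem 1.* If $n\le L^{24}$, take $x_i=0$, $t_i=1$ and $\lambda=0$. Reports are ignored, $u_i\le0\le-c_i^*(0)$, and the subsidy is $n$.

Otherwise, apply Proposition 2 to the reported functions. Couple the pairs $(x_i,c_i(x_i))$ generated by the best plans as in Lemma 2, and put

$$t_i:=c_i(x_i)+U_i+K/n\quad(i\in N),\qquad x_j:=-\frac1{|J|}\sum_{i\in N}x_i,\quad t_j:=2m+1\quad(j\in J).$$

Since $|\sum_{i\in N}x_i|\le(2m+1)K+3m+4\le|J|$, each $x_j$ lies in $X$. Goods balance.

Whatever $i\in N$ reports, his output has the law generated by some plan, and his expected transfer is that plan's fee plus $K/n$. His tariff does not depend on his report, and honesty selects a best plan for his true cost. Reserve players influence nothing. So the mechanism is truthful.

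Under honest reports, $u_i=-U_i-K/n\le-c_i^*(\lambda)$ for $i\in N$. For $j\in J$ we have $u_j\le-2m\le-|\lambda|\le-c_j^*(\lambda)$. Finally,

$$\sum_{i\in I}t_i\le\sum_{i\in N}\tau_i+(3m+4)+K+(2m+1)|J|.$$

This is at most an absolute multiple of $L^{26}$, which proves (3). □

## 5. Convergence of the Price Iteration

Fix a profile, with $n>L^{24}$. Sums over $j$ range over $N$. The symbol $O(\cdot)$ hides absolute constants that do not depend on $C_0$. We take $C_0$ so large that finitely many comparisons such as $O(L^{-10})\le L^{-9}/2$ hold. Products of complex vectors are bilinear, whereas $|\cdot|$ is the Hermitian norm.

Each step of (9) involves derivatives of the preceding price function, through (6). We therefore extend everything holomorphically and apply Cauchy's estimates on slowly shrinking domains, a device from analytic perturbation theory (see, e.g., [13]).

We begin by choosing coordinates. Let $(\bar p,A)$ solve (7) for the market $(N,0)$. The *local coordinate* of a price $p$ is $A^{-1}(p-\bar p)$, and that of a quantity $y$ is $\beta Ay$. Put

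$$g_j(z):=\beta c_j^*(\bar p+Az),\qquad g(z):=G_{N,0}(\bar p+Az),\qquad\bar H_j:=E[\nabla g_j(z)z^{\top}].$$

By Gaussian integration by parts, $\bar H_j$ is the Hessian of $a\mapsto Eg_j(a+z)$ at 0. It is therefore symmetric and positive semidefinite.

The objective in (7) depends only on the law of the price. In local coordinates, every nondegenerate Gaussian law is that of $a+(Id+B)z$ for a unique $\xi=(a,B)$ with $B$ symmetric and $Id+B$ positive definite. So $Eg(a+(Id+B)z)-\log\det(Id+B)$ is minimal at $\xi=0$. The first-order conditions read

$$\sum_jE\nabla g_j(z)+A\bar p=0,\qquad\sum_j\bar H_j+A^2=Id.\tag{10}$$

They imply

$$\|A\|\le1,\qquad\|A^{-1}\|\le1+n\beta,\qquad|\bar p|\le\sqrt{2m}.\tag{11}$$

The first bound is immediate. For the second, let $Ae=\sigma e$ with $|e|=1$. Then $|e\nabla g_j|\le\beta\sigma$, so (10) gives $1\le n\beta\sigma+\sigma^2\le(n\beta+1)\sigma$. For the third, convexity and (10) give, for every fixed $z_0$,

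$$g(0)\le Eg(z)\le g(z_0)+E[\nabla g(z)(z-z_0)]=g(z_0)+m.$$

Thus $G_{N,0}(\bar p)\le G_{N,0}(0)+m\le m$. If $|\bar p|\ge1$, all $c_j^*(\bar p)$ are nonnegative, and so $|\bar p|^2/2\le m$.

In particular, each $g_j$ is $\beta$-Lipschitz. Choose $\eta_j\in\partial g_j(0)$ and put

$$h_j(z):=g_j(z)-g_j(0)-\eta_jz\in[0,2\beta|z|],\qquad\ell_j:=Eh_j(z)+1/n.$$

The number $\ell_j$ measures how far player $j$ is from being a rigid supply $\eta_j$. Convexity gives $Eh_j\le\operatorname{tr}\bar H_j$, and the Lipschitz bound gives $Eh_j\le\beta\sqrt m$. Since $n>K$, it follows that

$$\sum_j\ell_j\le m+1,\qquad\ell_j\le L\beta=L^{-22}.\tag{12}$$

Now let $\xi=(a,B)$ be complex, with $B$ symmetric and $|\xi|^2:=|a|^2+|B|^2$, where $|B|$ is the Frobenius norm. Let $\gamma$ be the standard Gaussian density, continued analytically, and put

$$\gamma_\xi(z):=\det(Id+B)^{-1}\,\gamma\big((Id+B)^{-1}(z-a)\big),\qquad z\in\mathbb R^m.$$

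**LEMMA 3 (Comparison of Gaussian laws).** *Let $|\xi|\le2/L$, and let $h$ be measurable with $0\le h(z)\le1+|z|$. Then $\int h|\gamma_\xi|\le2\int h\gamma+1/n$. If $\xi$ is real, then also $\int h\gamma\le2\int h\gamma_\xi+1/n$.*

*Proof.* The definition gives $\big|\log|\gamma_\xi(z)/\gamma(z)|\big|=O((m+|z|^2)/L)$. For large $C_0$, the ratio $|\gamma_\xi|/\gamma$ therefore lies in $[1/2,2]$ when $|z|^2\le100m\log n$, and is at most $2e^{|z|^2/8}$ everywhere. Since $1+|z|\le3e^{|z|^2/16}$, the region $|z|^2>100m\log n$ contributes to either integral at most

$$6n^{-6m}\int e^{|z|^2/4}\gamma=6n^{-6m}2^{m/2}\le1/n.\qquad\square$$

Put $\varphi_j(\xi):=\int h_j\gamma_\xi$. For real $\xi$ with $Id+B$ positive definite, this equals $Eh_j(a+(Id+B)z)$. On $|\xi|<2/L$ it is holomorphic, by the domination just used, and $|\varphi_j|\le2\ell_j$. Cauchy's estimates give

$$\|D^q\varphi_j(\xi)\|=O(L^q\ell_j)\qquad(|\xi|\le1/L,\ q=1,2,3).\tag{13}$$

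Next we make the markets complex. From here on, $s$ and $y$ denote local quantities unless stated otherwise. A *complex market* is a pair $v=(w,s)\in\mathbb C^N\times\mathbb C^m$, where $w_j$ is the weight of player $j$. *Actual markets* have $w=\mathbf 1_S$ and real $s$. Introduce the norm

$$\|(w,s)\|:=\sum_j\ell_j|w_j|+\Big|s+\sum_jw_j\eta_j\Big|.$$

In this norm, replacing player $j$ by the rigid supply $\eta_j$ is a move of size $\ell_j$. Put $\bar v:=(\mathbf 1_N,0)$ and

$$\Omega_k:=\{v:\|v-\bar v\|<L^{-14}-kL^{-16}\},\qquad0\le k\le r+1.$$

All these sets contain $\bar v$. Write $\|\cdot\|_k$ for the supremum norm on $\Omega_k$. By (12),

$$\sum_j|w_j|\ell_j\le m+2\le L\qquad\text{on }\Omega_0.\tag{14}$$

**LEMMA 4 (Holomorphic solution of the Gaussian program).** *There is a holomorphic map $\xi(v)=(a(v),B(v))$ on $\Omega_0$ with $|\xi(v)|\le L^{-9}$ and $\xi(\bar v)=0$. At every actual market in $\Omega_0$, it gives the solution of (7) in local coordinates.*

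*Proof.* At an actual market, the objective of (7) equals, up to a term independent of $\xi$,

$$\Phi(\xi;v):=\sum_jw_j\big(\varphi_j(\xi)+\eta_ja\big)+sa+\tfrac12(\bar p+Aa)(\bar p+Aa)+\tfrac12\operatorname{tr}\big(A^2(Id+B)^2\big)-\log\det(Id+B).$$

This formula also defines $\Phi$ for complex $v$ and small complex $\xi$. Derivatives below are taken in $\xi$.

Let $M:=D^2\Phi(0;\bar v)$. As a real quadratic form, $M(\xi)=Q(\xi)+|B|^2$, where $|B|^2$ comes from the determinant and $Q$ is positive semidefinite by convexity. By (10), $Q(a,0)=|a|^2$. By (13) and (14), $Q(0,B)=O(L^3)|B|^2$. Since $\sqrt Q$ is a seminorm,

$$|a|^2\le2Q(\xi)+2Q(0,B).$$

Hence $|\xi|^2=O(L^3)M(\xi)$, that is, $\|M^{-1}\|=O(L^3)$.

We have $D\Phi(0;\bar v)=0$ and

$$\Phi(\xi;v)-\Phi(\xi;\bar v)=\sum_j(w_j-1)\varphi_j(\xi)+\Big(s+\sum_j(w_j-1)\eta_j\Big)a.$$

So for $v\in\Omega_0$ and $|\xi|\le L^{-9}$, estimates (13) and (14) yield

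$$D\Phi(0;v)=O(L^{-13}),\qquad D^2\Phi(\xi;v)-M=O(L^4|\xi|+L^{-12})=O(L^{-5}).$$

The map $\xi\mapsto\xi-M^{-1}D\Phi(\xi;v)$ thus has Lipschitz constant $O(L^{-2})$ on the ball $|\xi|\le L^{-9}$, and it moves the origin by $O(L^{-10})$. It is a contraction of that ball into itself. Its iterates from 0 are holomorphic in $v$ and converge uniformly to a fixed point $\xi(v)$.

At an actual market the iterates are real. The limit is then a critical point of a convex function, and so it is the minimizer. □

We now express the players' responses. Let $k\le r$, $v=(w,s)\in\Omega_{k+1}$, and $y\in\mathbb C^m$ with $|y|\le L^{-20}$. Replacing player $j$ by the supply $y$ gives the market $v_j(y):=(w-\mathbf 1_{\{j\}},s+y)$, and

$$\|v_j(y)-v\|=\ell_j+|y-\eta_j|\le2L^{-20}.\tag{15}$$

For a bounded holomorphic map $\pi:\Omega_k\to\mathbb C^m$, define the marginal revenue

$$P_j^\pi(v,y):=\nabla_y\big[y\,\pi(v_j(y))\big]=\pi(v_j(y))+\big(\partial_s\pi(v_j(y))\big)^{\top}y.$$

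It is linear in $\pi$. Points within $2L^{-20}$ of $v$ lie at distance at least $L^{-16}/2$ from the boundary of $\Omega_k$. There Cauchy's estimates give $\|D\pi\|=O(L^{16})\|\pi\|_k$ and $\|D^2\pi\|=O(L^{32})\|\pi\|_k$. Consequently

$$|P_j^\pi(v,y)-\pi(v)|=O(L^{-4})\|\pi\|_k,\qquad\|\partial_yP_j^\pi(v,y)\|=O(L^{16})\|\pi\|_k.\tag{16}$$

Put $B_j:=B(v_j(0))$. At an actual market with $j\in S$, the noise in tariff (8) has the law of $A(Id+B_j)z$. The plan $x_p$ with $p=\bar p+Aa$ then has local mean $\eta_j+\nabla_a\varphi_j(a,B_j)$. So the local form of (6) is

$$y=\eta_j+\nabla_a\varphi_j\big(P_j^\pi(v,y),B_j\big).\tag{17}$$

Given solutions $y_j^\pi(v)$ of (17), the local form of (9) is $\pi\mapsto T\pi$, where

$$T\pi(v):=\pi(v)-(Id+B(v))^2\,b^\pi(v),\qquad b^\pi(v):=\sum_jw_jy_j^\pi(v)+s+A\bar p+A^2\pi(v).$$

**LEMMA 5 (Contraction on shrinking domains).** *Let $k\le r$, and let $\pi$ be holomorphic on $\Omega_k$ with $\|\pi\|_k\le L^{-5}$. For $v\in\Omega_{k+1}$, equation (17) has a unique solution $y_j^\pi(v)$ in the ball $|y|\le L^{-20}$, and this solution is holomorphic in $v$. If $\pi'$ is another such map, then*

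$$\|T\pi-T\pi'\|_{k+1}\le\tfrac12\|\pi-\pi'\|_k.$$

*Proof.* By (16) and Lemma 4, the argument of $\nabla_a\varphi_j$ in (17) has norm $O(L^{-5})$, so (13) applies. The right side of (17) has norm at most $\beta+O(L\ell_j)=O(L^{-21})$. Its Lipschitz constant in $y$ is $O(L^2\ell_j\cdot L^{11})=O(L^{-9})$. Iteration from 0 proves the first assertion.

Fix $v\in\Omega_{k+1}$. Put $\Delta:=\|\pi-\pi'\|_k$, $y_j:=y_j^\pi(v)$ and $\mu_j:=P_j^\pi(v,y_j)$, and define $y_j',\mu_j'$ likewise from $\pi'$. Then

$$y_j-y_j'=H_j(\mu_j-\mu_j'),$$

where $H_j$ is the average of $\nabla_a^2\varphi_j(\cdot,B_j)$ over the segment from $\mu_j'$ to $\mu_j$. Since $\nabla_a^2\varphi_j(0)=\bar H_j$, estimate (13) gives

$$\|H_j\|+\|\bar H_j\|=O(L^2\ell_j),\qquad\|H_j-\bar H_j\|=O(L^{-2}\ell_j).$$

Apply the first part of (16) to $\pi-\pi'$ and the second part to $\pi'$. This yields

$$\mu_j-\mu_j'=(\pi-\pi')(v)+O(L^{-4})\Delta+O(L^{11})|y_j-y_j'|.$$

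The last term is $O(L^{-9})|\mu_j-\mu_j'|$. Hence $|\mu_j-\mu_j'|=O(\Delta)$, and that term can be absorbed into $O(L^{-4})\Delta$. By (14), $\sum_j|w_j|\|H_j\|=O(L^3)$. Therefore

$$b^\pi(v)-b^{\pi'}(v)=\Big(\sum_jw_jH_j+A^2\Big)(\pi-\pi')(v)+O(L^{-1})\Delta.$$

By (10) and (14),

$$\sum_jw_jH_j+A^2=Id+\sum_j(w_j-1)\bar H_j+\sum_jw_j(H_j-\bar H_j)=Id+O(L^{-1}).$$

Finally, $(Id+B(v))^2=Id+O(L^{-9})$. The leading terms in $T\pi(v)-T\pi'(v)$ cancel, and what remains is $O(L^{-1})\Delta$. □

*Proof of Proposition 2.* Put $\hat\pi_0:=a(\cdot)$, as given by Lemma 4, and $\hat\pi_{k+1}:=T\hat\pi_k$. The first equation in (10) lets us write

$$b^\pi=\Big(s+\sum_j(w_j-1)\eta_j\Big)+\sum_j(w_j-1)\nabla_a\varphi_j(0)+\sum_jw_j\big(y_j^\pi-\eta_j-\nabla_a\varphi_j(0)\big)+A^2\pi.$$

For $\pi=\hat\pi_0$, the argument of $\nabla_a\varphi_j$ in (17) is $O(L^{-9})$. The four terms are then $O(L^{-14})$, $O(L^{-13})$, $O(L^{-6})$ and $O(L^{-9})$. Induction with Lemma 5 gives

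$$\|\hat\pi_k\|_k\le L^{-5},\qquad\|\hat\pi_{k+1}-\hat\pi_k\|_{k+1}\le2^{-k}\|\hat\pi_1-\hat\pi_0\|_1=2^{-k}O(L^{-6})\qquad(0\le k\le r).\tag{18}$$

We claim that $\hat\pi_k$ is the local coordinate of $\pi_k$ at every actual market in $\Omega_k$. For $k=0$ this is Lemma 4. Suppose it holds for some $k\le r$, and consider an actual market in $\Omega_{k+1}$. Points of $X$ have local coordinates of norm at most $\beta<L^{-20}$. So by (15), the function $R$ in (8) is smooth near $X$. By Lemma 1, best plans exist and their local means solve (17). By Lemma 5, these means all equal $y_j^{\hat\pi_k}$. Players outside $S$ have weight zero. Thus (9) agrees with $T$, which proves the claim.

Write $\hat\lambda:=\hat\pi_r(\bar v)$, so that $\lambda=\bar p+A\hat\lambda$. Let $R_i$ be the revenue function offered to $i$. Give him the best plan $x_p$ with $p=\nabla R_i(y_i)$, where $y_i$ is measured in the original units.

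(a) By (11) and (18), $|\lambda|\le\sqrt{2m}+L^{-5}\le2m$. Since $B(\bar v)=0$,

$$A\Big(\beta\sum_{i\in N}y_i+\lambda\Big)=b^{\hat\pi_r}(\bar v)=\hat\pi_r(\bar v)-\hat\pi_{r+1}(\bar v).$$

The right side has norm at most $2^{-r}\le1/n$. So (11) gives $|\beta\sum_iy_i+\lambda|\le(1+n\beta)/n\le1$, and (a) follows.

For (b) and (c) we need to know that the tariffs nearly agree with the common price. Consider a plan $x_p$ of player $i$ whose local price $a$ is $O(L^{-5})$. Let $y$ be its mean in the original units, and let $\hat y=\eta_i+\nabla_a\varphi_i(a,B_i)$ be its local mean. Then $|\hat y|\le\beta$. By (13) and (15), $\|\bar v_i(\hat y)-\bar v\|=O(L\ell_i)$. Since $\|D\hat\pi_r\|=O(L^{11})$ along the segment between these markets,

$$\beta|R_i(y)-\lambda y|=\big|\hat y\,\big(\hat\pi_r(\bar v_i(\hat y))-\hat\lambda\big)\big|=O(\beta L^{12}\ell_i)\le\ell_i/2.\tag{19}$$

This applies to the plan $x_\lambda$. By (16), it also applies to the chosen best plan.

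(b) Player $i$ could select $x_\lambda$. With $\xi:=(\hat\lambda,B_i)$, Lemma 1 and (19) therefore give

$$\beta U_i\ge\int g_i\gamma_\xi-\ell_i/2.$$

Let $\psi$ be an affine function supporting $g_i$ at $\hat\lambda$, and put $h:=g_i-\psi$. Then $0\le h(z)\le1+|z|$ and $\int g_i\gamma_\xi=g_i(\hat\lambda)+\int h\gamma_\xi$. Moreover,

$$\int h\gamma=Eg_i(z)-\psi(0)\ge Eg_i(z)-g_i(0)=\ell_i-1/n.$$

The second part of Lemma 3 gives $\int h\gamma_\xi\ge\ell_i/2-1/n$. Hence $\beta U_i\ge g_i(\hat\lambda)-1/n=\beta c_i^*(\lambda)-1/n$, which is (b).

(c) Let $a$ be the local price of the chosen best plan $x_p$ of player $i$. Its fee is $\tau_i=R_i(y_i)+E[\zeta x_p(\zeta)]$, and

$$\beta E[\zeta x_p(\zeta)]=E\big[\big((Id+B_i)z\big)\,\nabla g_i\big(a+(Id+B_i)z\big)\big].$$

This is the derivative of $\varphi_i$ at $(a,B_i)$ in the direction $(0,Id+B_i)$. By (13) it is $O(\sqrt m\,L\ell_i)=O(L^2\ell_i)$. Summing, and using (19), (12) and part (a), we obtain

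$$\sum_{i\in N}\tau_i\le\lambda\sum_{i\in N}y_i+O(KL^2)\sum_{i\in N}\ell_i=O(KL^3).\qquad\square$$

## Notes

1. In the example of Section 3, let half the players have type $+1$ and half type $-1$. Every pivotal share $c_I-c_{I\setminus i}$ equals $-1/2$, while $c_I=0$.
2. The radius of the ball and the range of the costs only fix units. If costs lie in $[0,\bar c]$, the subsidy is multiplied by $\bar c$. The commitments themselves need not be known, since only net outputs enter.
3. Risk neutrality is used here. Coalitions may secede, but joint misreporting is not considered.
4. The bound is asymptotic, and we have not tried to optimize the exponent 26. We do not know whether the dependence on $\log n$ can be removed. Nor do we claim an efficient algorithm: recursion (9) involves $n^{O(\log n)}$ subsets of players.
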